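# The sample complexity of testing for two or more motifs in a collection of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction records on $p$ vertex pairs and $T$ periods form a $p\times T$ table of counts. The smallest number of graph motifs that explains the table is the non-negative rank of its mean. For each fixed $r$, we determine how many records are needed to distinguish non-negative rank at most $r$ from being $\varepsilon$-far from it in $\ell_1$. For all $r<T\le p$ and all sufficiently small $\varepsilon$, the answer is of order
$$\frac{\sqrt{pT}}{\varepsilon^2}+\frac{p^{2/3}T^{1/3}}{\varepsilon^{4/3}}+D_r,$$
where
$$D_2=\min\Big\{\frac{p^{2/3}}{\varepsilon^2},\frac{p^{3/4}}{\varepsilon^{3/2}},\frac{p}{\varepsilon\log p}\Big\},\qquad D_r=\frac{p}{\varepsilon\log p}+\frac{p}{\varepsilon^2\log^3p}\quad(r\ge3).$$
For $r\ge 3$ the upper bound assumes $\varepsilon\ge\exp(-p^{1/3})$. The first two terms are the known cost of testing independence, which is the case $r=1$. Thus testing for two motifs can be polynomially harder than testing for one, and for bounded $T$ it has four regimes, even though rank two and non-negative rank two coincide. No separability, uniqueness or conditioning assumption is made. Constants depend on $r$, and computational efficiency is not claimed.

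*Keywords:* Distribution Testing, Latent Class Models, Model Selection, Network Analysis, Non-negative Rank

## 1 Introduction

Lee, Priebe, Park, Wang and Rosen (2014) turn time-stamped interactions into a sequence of Poisson graphs, each a mixture of a few recurring motifs. Their central problem is to choose the number of motifs, which is the inner dimension of a non-negative factorization. They analyze an information criterion for a fixed table with growing counts, assuming that the factorization is unique and that its inner dimension equals the rank. We ask how many records *any* method needs for this choice, when the table is large and neither assumption is made.

**Example 1.** The news-event data of Lee et al. have $206$ actors and $48$ days, so the table has about $42{,}000$ rows and $48$ columns. Their criterion selects two motifs. Accepting this model means asserting that two non-negative patterns account for nearly all interactions. One would like to know how many records can support that assertion. □

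A non-negative matrix of rank two has non-negative rank two (Cohen and Rothblum, 1993). This suggests that two motifs can be checked by linear algebra alone. However, the equivalence is unstable.

**Example 2.** For small $\omega>0$, consider
$$\begin{pmatrix}\omega&0&0\\1&1&0\\0&1&\omega\end{pmatrix}.$$
Replacing the upper right entry by $-\omega^2$ makes this matrix singular. In contrast, its distance from the singular *non-negative* matrices is of order $\omega$ (Appendix E). A rare group of edges and a quiet period can therefore rule out two motifs while leaving a much smaller linear residual. □

We find the sample complexity for every fixed number of motifs and every shape of table. There are two main difficulties. The first is the case $r=2$, where we determine the statistical price of Example 2 up to constants. The second arises for $r\ge3$ when $T$ is close to $p$. A net of candidate factors is then too large for a union bound, and we replace it by a list whose log-size depends on $T$ only through $\log T$.

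The closest earlier work concerns $r=1$, which is independence testing. It was studied by Batu et al. (2001) and Acharya et al. (2015), and settled by Diakonikolas and Kane (2016). Aliakbarpour et al. (2019) test whether one distribution is a mixture of two others, using $O(p^{2/3}\varepsilon^{-4/3}+\sqrt p\,\varepsilon^{-2})$ samples from each. There the two components can be sampled directly, whereas our motifs are latent. They also prove an $\Omega(p/\log p)$ bound when one component is unobserved.

Huang et al. (2018) and Jain and Orlitsky (2020) learn low-rank probability matrices from a number of samples linear in $p$. Bădescu and O'Donnell (2019) give a lower bound for testing complete positivity. Kasahara and Shimotsu (2014) bound the number of latent classes from below by rank tests, and Cai et al. (2022) select the inner dimension by a bootstrap test. The techniques we borrow are credited in Section 4.

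Section 2 collects background, and Section 3 states the problem. Section 4 gives the results, and Section 5 illustrates the rates. The proofs are in the appendices.

## 2 Background Materials

The norm $\|\cdot\|_1$ is entrywise, and $\operatorname{dist}$ is the associated distance. Rows of tables are row vectors, and test functions $f\in\mathbb R^T$ are column vectors. We write $f^2$ for the entrywise square, $x_\pm=\max(\pm x,0)$, and $x(S)=\sum_{t\in S}x_t$. The cone generated by the rows of $H$ is $\operatorname{cone}H$. Constants $c,C>0$ depend only on $r$ and may change from line to line. Symbols introduced within a proof are local to it.

First, by Auerbach's lemma, a $d$-dimensional normed space has a basis $u_1,\dots,u_d$ such that both the $u_k$ and their coordinate functionals $u_k^*$ have norm one. Hence $\max_k|u_k^*(x)|\le\|x\|\le\sum_k|u_k^*(x)|$. Expanding in this basis and polarizing shows that a random quadratic form $D$ satisfies
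$$\mathbf E\sup_{\|x\|\le1}|D(x)|\le 2d^2\sup_{\|x\|\le1}\mathbf E|D(x)|.\tag{1}$$

Next, for a finitely supported signed measure $\nu$ on $[0,\infty)$ and $\lambda>0$,
$$\sum_{j\ge0}\frac{\big(\int \mathrm{Poi}(x)\{j\}\,d\nu(x)\big)^2}{\mathrm{Poi}(\lambda)\{j\}}=\sum_{k\ge0}\frac{\big(\int(x-\lambda)^k\,d\nu(x)\big)^2}{k!\,\lambda^k}.\tag{2}$$
Indeed, both sides equal $\iint e^{(x-\lambda)(x'-\lambda)/\lambda}\,d\nu(x)\,d\nu(x')$.

The Chebyshev polynomial $\mathsf T_K$ is bounded by $1$ on $[-1,1]$. The polynomial $\mathsf T_K(1+u)=1+K^2u+\cdots$ has non-negative coefficients, and $\mathsf T_K(3)\le6^K$.

Lastly, we use the following theorem of Diakonikolas and Kane (2016). Let $2\le T\le p$ and let $\varepsilon$ be at most a small absolute constant. Distinguishing product distributions on $[p]\times[T]$ from distributions $\varepsilon$-far in $\ell_1$ from all products, with error at most $1/3$, takes $\Theta(I(\varepsilon))$ samples, where
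$$I(\varepsilon)=\frac{\sqrt{pT}}{\varepsilon^2}+\frac{p^{2/3}T^{1/3}}{\varepsilon^{4/3}}.$$

## 3 A collection of graphs as a probability table

In the model of Lee et al., column $t$ of the data matrix is the vectorized graph of period $t$, so $p=n^2$ for $n$ vertices. The entries are independent Poisson variables with mean $\overline W\,\overline H\,\overline\Lambda$, where the factors are non-negative and $\overline\Lambda$ is diagonal. Let $P$ be this mean, normalized to sum to one. Given their number, the records are independent draws from $P$. The smallest possible inner dimension is the non-negative rank $\operatorname{rank}_+P$.

For a non-negative matrix $P$, put
$$d_r(P)=\inf\{\|P-WH\|_1: W\in\mathbb R_+^{p\times r},\ H\in\mathbb R_+^{r\times T}\}.$$
For a probability table, requiring $WH$ to sum to one changes this by at most a factor of two.

Let $N_r(p,T,\varepsilon)$ be the least number of records for which some randomized test does the following, each with probability at least $2/3$:

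- it accepts every probability table with $\operatorname{rank}_+P\le r$;
- it rejects every probability table with $d_r(P)\ge\varepsilon$.

The problem is invariant under transposition and is trivial if a side has length at most $r$. We therefore assume $r<T\le p$ throughout, and write $L=\log p$.

A *Poisson sample* is a matrix $X$ with independent $\mathrm{Poi}(NP_{it})$ entries. A bounded number of independent Poisson samples can be simulated from $CN$ records, except with probability $0.01$. We write
$$a_i=P_i\mathbf 1,\quad \pi_i=P_i/a_i,\quad s_i=Na_i,\quad n_i=X_i\mathbf 1,\quad\kappa=\min(N,p),$$
and omit rows with $a_i=0$ from expressions involving $\pi_i$. Considering $N\ge p$ and $N<p$ separately gives, for $K\ge1\ge\eta$,
$$N\ge K\,I(\eta)\quad\Longrightarrow\quad\kappa\ge T\ \text{ and }\ N\eta^2\sqrt\kappa\ge Kp\sqrt T.\tag{3}$$

## 4 Main results

### 4.1 Overview

Define $D_1=0$ and
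$$D_2(\varepsilon)=\min\Big\{\frac{p^{2/3}}{\varepsilon^2},\frac{p^{3/4}}{\varepsilon^{3/2}},\frac{p}{\varepsilon L}\Big\},\qquad D_r(\varepsilon)=\frac p{\varepsilon L}+\frac p{\varepsilon^2L^3}\quad(r\ge3).$$

**Theorem 4.1.** *For each $r\ge1$ there are $c,C,\varepsilon_r>0$ with the following property. Let $r<T\le p$ and $0<\varepsilon\le\varepsilon_r$. If $r\ge3$, assume also that $\varepsilon\ge\exp(-p^{1/3})$. Then*
$$c\,\big(I(\varepsilon)+D_r(\varepsilon)\big)\le N_r(p,T,\varepsilon)\le C\,\big(I(\varepsilon)+D_r(\varepsilon)\big).$$

The case $r=1$ is the theorem quoted in Section 2. The other cases follow from Theorems 4.4–4.6 below.

The theorem also gives the cost of model selection. Fix $R$ satisfying its hypotheses. Run the tests for $r=1,\dots,R$, amplified by majority vote, and let $\widehat r$ be the first accepted value, or $R+1$ if there is none. With $O_R(I+D_R)$ records and probability at least $2/3$,
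$$\widehat r\le\operatorname{rank}_+P,\qquad\text{and}\qquad d_{\widehat r}(P)<\varepsilon\ \text{ whenever }\widehat r\le R.$$
Conversely, any selector with this guarantee is a test for $R$ motifs, so this order is necessary.

### 4.2 On locating the span of the rows

Our basic statistic counts collisions within rows, with the normalization of Chan et al. (2014):
$$\widehat G(f)=\sum_{i:\,n_i\ge1}\frac{(X_if)^2-X_if^2}{n_i},\qquad G(f)=\mathbf E\widehat G(f)=\sum_iw_i(\pi_if)^2.$$
Here $w_i=\mathbf E(n_i-1)_+=s_i-1+e^{-s_i}$. Since $e^{-s}\ge(2-s)/(2+s)$, we have $w_i\ge s_i^2/(s_i+2)$. By Cauchy–Schwarz,
$$\|Pf\|_1\le\|f\|_G,\qquad\text{where}\quad\|f\|_G^2:=\frac{N+2p}{N^2}\,G(f).\tag{4}$$

**Theorem 4.2.** *Let $0<\eta\le1$ and $N\ge C\,I(\eta)$. There is a procedure, using six Poisson samples, that either rejects or returns an $r$-dimensional space $V$ of row vectors. If $\operatorname{rank}P\le r$, it rejects with probability at most $0.03$. For every $P$, except with probability $0.03$, any returned space satisfies*
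$$\|f\|_G\le\eta\|f\|_\infty\ \ \text{for all }f\in V^\perp,\qquad\sum_i\operatorname{dist}(P_i,V)\le(2r+1)\eta.\tag{5}$$

The proof combines unbiased estimates of sums of squared minors with the flattening weights of Diakonikolas and Kane (2016). Linear structure thus costs only $I$, and the term $D_r$ is the price of non-negativity.

### 4.3 On testing an inequality in every row

**Theorem 4.3.** *Let $p$ exceed a suitable absolute constant, let $B=p^{1/20}$, and fix $\mathcal F\subset[-1,1]^T$ with $\log|\mathcal F|\le p^{2/5}/2$. From three Poisson samples one can compute statistics $Z(f)$ and $Z'(f)$ such that, with probability at least $0.99$, the following hold for all $f\in\mathcal F$:*
$$\tfrac13N\|(Pf)_+\|_1-E\le Z(f)\le2BN\|(Pf)_+\|_1+E,$$
$$\tfrac13N\sum_{i:\,s_i\le1}(P_if)_+-E'\le Z'(f)\le2BN\|(Pf)_+\|_1+E'.$$
*Here $E=C(p/L+\sqrt{pN}/L^{3/2})$ and $E'=Cp/L$.*

This is an instance of the polynomial method (Valiant and Valiant, 2011; Jiao et al., 2018; Wu and Yang, 2019), which Liu and Oh (2019) apply to sums of positive parts. Allowing the large factor $B$ lets us work at the endpoint of a Chebyshev polynomial, which reduces the additive error.

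### 4.4 Two motifs

**Theorem 4.4.** *For $3\le T\le p$ and $0<\varepsilon\le1$, we have $N_2(p,T,\varepsilon)\le C(I(\varepsilon)+D_2(\varepsilon))$.*

Once Theorem 4.2 has been applied, the normalized rows lie near a known line. If two motifs do not suffice, then enough rows lie beyond a point where this line assigns negative mass to some set $S$ of periods. We aggregate the periods in $S$ and examine that single graph. Its noise level decreases with its mass, which makes the small residual of Example 2 detectable.

### 4.5 Three or more motifs

**Theorem 4.5.** *For $3\le r<T\le p$ and $\exp(-p^{1/3})\le\varepsilon\le1$, we have $N_r(p,T,\varepsilon)\le C(I(\varepsilon)+D_r(\varepsilon))$.*

Theorem 4.3 tolerates only violations of order $\varepsilon/B$, while Theorem 4.2 locates the rows only to order $\varepsilon$. We bridge this gap with a short list of non-negative factors, one of which is accurate to order $\varepsilon/B$ *on the inequalities used to test it*. The list is built by an entropy argument of the kind used by Trevisan et al. (2009) and Hardt and Rothblum (2010).

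### 4.6 Lower bounds

**Theorem 4.6.** *For $2\le r<T\le p$ and $0<\varepsilon\le\varepsilon_r$, we have $N_r(p,T,\varepsilon)\ge c(I(\varepsilon)+D_r(\varepsilon))$.*

For $r=2$ we spread the first row of Example 2 over many rare edges and conceal it in two ways. Moment matching hides the violated inequality, as in Wu and Yang (2019) and Cheng et al. (2023). More frequent edges hide the excess collisions, as in the lower bounds of Chan et al. (2014) and Diakonikolas and Kane (2016). The latter paper finds the exponents $2/3$ and $3/4$, with different powers of $\varepsilon$, for closeness testing in Hellinger distance.

## 5 Illustration of the rates

For two motifs, bounded $T\ge3$ and large $p$, Theorem 4.1 gives four regimes.

| Accuracy | Order of $N_2$ |
|---|---|
| $p^{-1/6}\le\varepsilon\le\varepsilon_2$ | $p^{2/3}/\varepsilon^2$ |
| $L^2/\sqrt p\le\varepsilon\le p^{-1/6}$ | $p^{3/4}/\varepsilon^{3/2}$ |
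| $L/\sqrt p\le\varepsilon\le L^2/\sqrt p$ | $p/(\varepsilon L)$ |
| $\varepsilon\le L/\sqrt p$ | $\sqrt p/\varepsilon^2$ |

For example, at $T=4$ and $\varepsilon=p^{-1/3}$, testing for one, two and three motifs takes order $p^{7/6}$, $p^{5/4}$ and $p^{5/3}/L^3$ records respectively.

These differences shrink as $T$ grows. At fixed $\varepsilon$, three motifs cost more in order than two exactly when $T=o(p/L^3)$. When $T\asymp p$, every fixed $r$ costs order $p/\varepsilon^2$ throughout the range of Theorem 4.1.

## 6 Conclusion

We have found the number of records needed to test a fixed inner dimension, for every shape of table. The lower bounds concern the raw records. They therefore apply to every information criterion or singular value rule, after any vertex contraction or temporal aggregation.

Three questions remain. Our constants are not optimized in $r$. Our tests use exhaustive searches. Finally, for $r\ge3$ and $\varepsilon<\exp(-p^{1/3})$ we prove only the lower bound.

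## Appendix A. Proof of Theorem 4.2

**Lemma A.1.** *Let $N\ge C\,I(\eta)$. There is a test using four Poisson samples that, with probability at least $0.99$, accepts if $\operatorname{rank}P\le r$, and rejects if $\|P-R\|_1>\eta$ for every real $R$ of rank at most $r$.*

*Proof.* Let $K$ be a large constant. By thinning two samples, obtain independent weights $\alpha_i\sim1+\mathrm{Poi}(\kappa a_i)$ and $\beta_t\sim1+\mathrm{Poi}(Tb_t)$, where $b_t=\sum_iP_{it}$. Put
$$v_{it}=\frac{NP_{it}}{\alpha_i\beta_t},\qquad\tau^2=\sum_{i,t}v_{it}^2,\qquad\tau_0=\frac{KN}{\sqrt{\kappa T}}\ge K.$$

*Controlling $\tau$.* The matrix $(P_{it}/\sqrt{a_ib_t})$ has operator norm at most one, and $\mathbf E(1+\mathrm{Poi}(\lambda))^{-2}\le1/\lambda$. If $\operatorname{rank}P\le r$, it follows that $\mathbf E\tau^2\le rN^2/(\kappa T)$. In that case $\tau\le\tau_0/2$ with probability $1-O(1/K)$.

Condition on the weights, and let $X,X'$ be the other two samples. The statistic $\sum X_{it}X'_{it}/(\alpha_i\beta_t)^2$ has mean $\tau^2$ and variance at most $\tau^2+2\tau^3$. Reject if it exceeds $\tau_0^2/2$. By Chebyshev's inequality, up to error $O(1/K)$, this step passes when $\tau\le\tau_0/2$ and rejects when $\tau\ge\tau_0$. We may thus assume $\tau\le\tau_0$.

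*Estimating minors.* Let $Y_{it}=X_{it}/\sqrt{\alpha_i\beta_t}$, define $Y'$ likewise, and let $M=\mathbf EY$. For $k\le r+1$, let $y,y'$ be the vectors of $k\times k$ minors of $Y,Y'$. Since the entries are independent, $\mathbf Ey$ is the vector of minors of $M$. Hence $\widehat e_k=\langle y,y'\rangle$ has mean $e_k$, the $k$th elementary symmetric function of the squared singular values $\sigma_1^2\ge\sigma_2^2\ge\cdots$ of $M$. Set $\widehat e_0=e_0=1$.

Laplace expansion gives $y-\mathbf Ey=\sum_{j=1}^kA_jz_j$, where $z_j$ lists the $j\times j$ minors of $Y-M$. Each coordinate of $A_jz_j$ is a signed sum of $\binom kj^2$ products of such a minor with a complementary minor of $M$. Cauchy–Schwarz therefore gives $\|A_j\|_{\rm op}^2\le\binom kj^2e_{k-j}$.

Distinct minors of $Y-M$ are uncorrelated, because they involve distinct multilinear monomials in independent centered variables. The variance of each is the corresponding permanent of $v$. By Cauchy–Schwarz, the squares of the $j\times j$ permanents sum to at most $\tau^{2j}$. So the covariance $\Gamma$ of $y$ satisfies
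$$\|\Gamma\|_F\le4^k\max_{1\le j\le k}e_{k-j}\tau^j,\qquad\operatorname{Var}\widehat e_k\le2e_k\|\Gamma\|_F+\|\Gamma\|_F^2.$$

Put $u_k=e_k/(K\tau_0)^k$, $\widehat u_k=\widehat e_k/(K\tau_0)^k$ and $u^*=\max_{0\le k\le r+1}u_k\ge1$. Then $\operatorname{Var}\widehat u_k\le C(u^*)^2/K$. With probability $1-O(1/K)$, we have $|\widehat u_k-u_k|\le u^*/4$ for all $k$.

*The decision.* Reject if $\widehat u_{r+1}\ge\frac12\max_{0\le k\le r}\widehat u_k$. On the last event, this rule accepts when $u_{r+1}=0$, as is the case when $\operatorname{rank}P\le r$. It rejects when $u_{r+1}=u^*$.

With probability $1-O(1/K)$ we have $(\sum\alpha_i)(\sum\beta_t)\le KpT$. Under the alternative, Cauchy–Schwarz and (3) then give
$$\sum_{j>r}\sigma_j^2\ge\frac{N^2\eta^2}{KpT}\ge(r+1)K\tau_0.$$
Since $(k+1)e_{k+1}\ge e_k\sum_{j>k}\sigma_j^2$, the sequence $u_0,\dots,u_{r+1}$ is non-decreasing. Thus $u_{r+1}=u^*$. ∎

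Put $Q(f)=\sum_i\mathbf P(n_i\ge2)(\pi_if^2)^2$. Note that $\mathbf P(n_i\ge2)\le w_i$ and $\sum_i\mathbf P(n_i\ge1)\le\kappa$.

**Lemma A.2.** *Each of the following holds with probability at least $0.99$.*

*(a) For any $P$, simultaneously for all $f$ in a fixed space of dimension at most three,*
$$|\widehat G(f)-G(f)|\le\tfrac14G(f)+C\big(\sqrt{Q(f)}+\|f\|_\infty^2\big).$$

*(b) If $\operatorname{rank}P\le r$ and $\kappa\ge T$, then simultaneously for all $f\in[-1,1]^T$,*
$$|\widehat G(f)-G(f)|\le\tfrac12G(f)+C\sqrt{\kappa T}.$$

*Proof.* Let $\mu_i=\pi_if$, and let $g_{ij}$ be the value of $f-\mu_i$ at the $j$th record of row $i$. Then $\widehat G-G=R_1+R_2+R_3$, where
$$R_1=\sum_i\big((n_i-1)_+-w_i\big)\mu_i^2,\qquad R_2=2\sum_{i:\,n_i\ge1}\frac{n_i-1}{n_i}\mu_i(X_i-n_i\pi_i)f,$$
$$R_3=\sum_{i:\,n_i\ge1}\frac1{n_i}\sum_{j\ne k}g_{ij}g_{ik}.$$
The Poisson Poincaré inequality gives $\operatorname{Var}(n_i-1)_+\le s_i(1-e^{-s_i})\le2w_i$. Conditioning on the $n_i$ for the other two terms, we obtain
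$$\mathbf ER_1^2\le2\|\mu\|_\infty^2G(f),\qquad\mathbf ER_2^2\le4\|f\|_\infty^2G(f),\qquad\mathbf ER_3^2\le2Q(f).$$

For (a), use the norm $\|f\|_*^2=G(f)+K\sqrt{Q(f)}+K\|f\|_\infty^2$. The bounds above give $\mathbf E|\widehat G(f)-G(f)|\le C\|f\|_*^2/\sqrt K$. Apply (1) and Markov's inequality with $K$ large.

For (b), the vector $\mu$ ranges over a space of dimension at most $r$. Give it the norm $\|\mu\|_*^2=\sum w_i\mu_i^2+K\|\mu\|_\infty^2$. Each of the next three uniform bounds holds with probability $0.999$ for suitable constants.

First, (1) gives $|R_1|\le\|\mu\|_*^2/4$.

Second, for an Auerbach basis $(u_k)$ of this space, put
$$z_k=\sum_{i:\,n_i\ge1}\frac{n_i-1}{n_i}u_{ki}(X_i-n_i\pi_i).$$
Then $\mathbf E\|z_k\|_2^2\le\sum_iw_iu_{ki}^2\le1$, so $\mathbf E\|z_k\|_1\le\sqrt T$. Hence $|R_2|\le2\|\mu\|_*\sum_k\|z_k\|_1\le\|\mu\|_*^2/4+CT$.

Third, condition on the $n_i$, of which at most $C\kappa$ are non-zero. The summands of $R_3$ are independent and centered. By Hoeffding's inequality they have bounded sub-exponential norm. Bernstein's inequality and a union bound give $|R_3(f)|\le C(\sqrt{\kappa T}+T)$ for all $f\in\{0,\pm1\}^T$. Polarization bounds the associated bilinear form on pairs of sign vectors, and hence on the whole cube.

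Adding the three bounds proves (b). ∎

*Proof of Theorem 4.2.* Run the test of Lemma A.1, and stop if it rejects. Let $\Delta=C\sqrt{\kappa T}$, with $C$ large enough to dominate the additive terms in both parts of Lemma A.2 on the cube.

Using a fifth sample, choose an $r$-dimensional $V$ with $\widehat G\le\Delta$ on $V^\perp\cap[-1,1]^T$, and reject if none exists. Using a sixth sample, reject unless $\widehat G\le7\Delta$ on the same set.

Suppose $\operatorname{rank}P\le r$, and apply Lemma A.2(b) to both samples. Any $V$ containing the row space qualifies. Any qualifying $V$ has $G\le4\Delta$ on $V^\perp\cap[-1,1]^T$, so it passes the last check.

Now let $P$ be arbitrary and condition on $V$. If some $f$ in this set has $G(f)>16\Delta$, then Lemma A.2(a) for that $f$ shows that the last check rejects with probability at least $0.99$. Since $(N+2p)/N^2\le3p/(N\kappa)$, inequality (3) gives $16\Delta(N+2p)/N^2\le\eta^2$. This proves the first part of (5).

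By Lemma A.1 we may also assume $\|P-R\|_1\le\eta$ for some $R$ of rank at most $r$. Apply Auerbach's lemma and Hahn–Banach to the span of its rows in the quotient $\ell_1^T/V$. This gives $f_1,\dots,f_r\in V^\perp\cap[-1,1]^T$ with $\operatorname{dist}(R_i,V)\le\sum_k|R_if_k|$ for all $i$. By (4), $\|Rf_k\|_1\le2\eta$. The second part of (5) follows. ∎

## Appendix B. Proof of Theorem 4.3

From the first sample, put $m_i=25\sqrt{L(n_i+L)}$ and $R^2=\sum_im_i^2$. We have $\mathbf P(n_i\le s_i/2)\le e^{-s_i/8}$, and $\mathbf P(n_i>L)\le(e/L)^L$ when $s_i\le1$. So for large $p$, with probability at least $0.995$,
$$m_i^2\ge36L(s_i+L)\ \text{ for all }i,\qquad R^2\le CL(N+pL),\qquad n_i\le L\ \text{ whenever }s_i\le1.$$
Condition on such a first sample, and fix $f$.

In the other two samples, independently mark each record in column $t$ positive with probability $(1+f_t)/2$, and negative otherwise. Put $x_i=NP_if$. In each sample, the two counts in row $i$ are independent Poisson variables with means $(s_i\pm x_i)/2$. We drop the index $i$ while treating a single row.

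*Localization.* Let $D$ be the difference of the two counts in the second sample, and let $\zeta=(|D-x|-m)_+$. For $\lambda=6L/m\le1$ we have $\mathbf Ee^{\pm\lambda(D-x)}\le e^{s\lambda^2}\le p$. Therefore
$$\mathbf P(\zeta>0)\le2p^{-5},\qquad\mathbf Ee^{\lambda\zeta}\le1+2p^{-5}.\tag{6}$$
Also,
$$(x-2m)_+-\zeta\le(D-m)_+\le x_++\zeta.\tag{7}$$

*The polynomial.* Let $K=\lfloor L/40\rfloor$, so that $6^K\le B$, and put
$$q(x)=\frac{3m}{K^2}\,\mathsf T_K\Big(1+\frac{x}{3m}\Big).$$
Then $|q|\le3m/K^2$ on $[-6m,0]$. By convexity, $x\le q(x)\le3m/K^2+Bx$ on $[0,6m]$.

Let $Y_\pm$ be the two counts in the third sample. Define $\widehat x_k$ by
$$\sum_k\widehat x_kz^k/k!=(1+z)^{Y_+}(1-z)^{Y_-}.$$
This generating function has mean $e^{zx}$. The product of its values at $z$ and $z'$ has mean $e^{(z+z')x+zz's}$. Comparing coefficients,
$$\mathbf E\widehat x_k=x^k,\qquad\mathbf E\widehat x_k^2=\sum_j\binom kj^2j!\,s^jx^{2(k-j)}\le(x^2+ks)^k.$$
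Let $\widehat q$ be the resulting unbiased estimate of $q(x)$. If $|x|\le5m$, then $\mathbf E\widehat x_k^2\le(6m)^{2k}$ for $k\le K$. Since $q$ has non-negative coefficients,
$$(\mathbf E\widehat q^2)^{1/2}\le q(6m)\le3mB/K^2.$$
In that case, clipping $\widehat q$ to $[-B^2m,B^2m]$ changes its mean by at most $9m/K^4$.

Let $\psi$ be the clipped value multiplied by $\mathbf 1\{|D|\le4m\}$. The two factors are independent. By (6), the indicator has mean at most $2p^{-5}$ if $|x|>5m$, and at least $1/2$ if $|x|\le3m$. Hence, for every $x$,
$$\tfrac12x_+\mathbf 1\{x\le3m\}-\frac{12m}{K^2}\le\mathbf E\psi\le Bx_++\frac{12m}{K^2}.\tag{8}$$

*Summation.* Set $Z(f)=\sum_i[(D_i-m_i)_++\psi_i]$ and $u=p^{2/5}$. Since $\lambda_i\ge1/R$, inequality (6) gives $\mathbf P(\sum\zeta_i>uR)\le2e^{-u}$. By Hoeffding's inequality, $|\sum(\psi_i-\mathbf E\psi_i)|\le B^2R\sqrt{2u}$ except with probability $2e^{-u}$.

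Now use (7), (8), and the fact that $(x-2m)_+\ge x/3$ for $x\ge3m$. We obtain the first claim with additive error
$$12\sqrt pR/K^2+uR+B^2R\sqrt{2u}\le13\sqrt pR/K^2\le E.$$

For $Z'(f)$, sum only over the rows with $n_i\le L$ in the first sample. These include all rows with $s_i\le1$, and on them $\sum m_i^2\le CpL^2$. The same argument gives additive error $Cp/L$. A union bound over $\mathcal F$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.4

Put $\delta=\varepsilon/20$ and $\eta=c\delta$, with $c$ sufficiently small. Take $N=C(I(\varepsilon)+D_2(\varepsilon))$, with $C$ sufficiently large. Every step uses fresh samples, and the exceptional probabilities below sum to less than $1/3$. Run the procedure of Theorem 4.2 with $r=2$, and stop if it rejects. Otherwise we may assume (5).

**Step 1: a line.** Let $\overline m=\sum_iP_i$, and let $m$ be the empirical column distribution of $\lceil N\rceil$ records. Since $\mathbf E\|m-\overline m\|_1\le\sqrt{T/N}$, we have $\|m-\overline m\|_1\le\eta$ with probability at least $0.99$.

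Choose $v\in V$ with $v\mathbf 1=0$ and $\|v\|_1=2$. With $A=\{t:v_t>0\}$, define
$$h=\mathbf 1_A-m(A)\mathbf 1,\qquad\xi_i=\pi_ih\in[-1,1],\qquad\ell(\xi)=m+\xi v.$$
Then $mh=0$, $vh=1$ and $|\sum_ia_i\xi_i|\le\eta$.

By (5), some $m'\in V$ has $\|m'-m\|_1\le6\eta$, and $V=\operatorname{span}(m',v)$. The coefficient of $m'$ in any $x\in V$ is at most $2\|x\|_1$ in absolute value. So $x$ is within $12\eta\|x\|_1$ of $\operatorname{span}(m,v)$. The map $x\mapsto(x\mathbf 1)m+(xh)v$ projects onto the latter space and has norm at most $3$. Therefore
$$\sum_ia_i\|\pi_i-\ell(\xi_i)\|_1\le C\eta.\tag{9}$$

**Step 2: the spread along the line.** Let $\sigma_0=\min_b\|h-b\mathbf 1\|_G$. The minimum is attained at some $|b|\le1$. By (4), $\sum a_i|\xi_i|\le2\sigma_0+\eta$. Define the estimate $\sigma\ge0$ by
$$\sigma^2=\Big(2\,\frac{N+2p}{N^2}\min_{|b|\le1}\widehat G(h-b\mathbf 1)+\eta^2\Big)_+.$$
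Lemma A.2(a) and (3) give $\sigma_0^2\le\sigma^2\le3\sigma_0^2+2\eta^2$.

If $\sigma\le\delta$, accept. This is safe, because (9) then gives $d_2(P)\le\sum a_i\|\pi_i-m\|_1<\varepsilon$. From now on $\sigma>\delta$, so that
$$\sigma_0\ge\sigma/2,\qquad\sum_ia_i|\xi_i|\le3\sigma.$$

**Step 3: two endpoints.** Let $\theta$ be the first point of $[0,1]$ at which
$$\|\ell(\theta)_-\|_1=\delta(1+\theta/\sigma).\tag{10}$$
If there is no such point, put $\theta=1$. In either case the left side of (10) is at most the right side. Define $\theta'$ in the same way with $(v,h)$ replaced by $(-v,-h)$. We claim that $d_2(P)\ge\varepsilon$ implies
$$\sum_ia_i(\xi_i-\theta)_+\ge\delta\qquad\text{or}\qquad\sum_ia_i(-\xi_i-\theta')_+\ge\delta.\tag{11}$$

For each column with $v_t<0$, put
$$c_t=\frac{\ell_t(\theta)_-}{\sigma+\theta},\qquad\widetilde\ell_t(\xi)=\ell_t(\xi)+c_t(\sigma+\xi).$$
Since $m_t\ge0$, we have $c_t\le|v_t|$. Thus $\widetilde\ell_t$ is non-increasing, and it is non-negative at $\theta$. Also $\sum c_t\le\delta/\sigma$, so this correction increases the left side of (9) by at most $4\delta$. Correct the columns with $v_t>0$ symmetrically, and leave the others unchanged.

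The resulting affine map $\widetilde\ell$ is non-negative on $[-\theta',\theta]$, and its slope has norm at most $2$. Clip each $\xi_i$ to this interval and take $a_i$ times the value of $\widetilde\ell$ there. These rows form a matrix of non-negative rank at most two. If (11) fails, this matrix is within $C\eta+8\delta+4\delta<\varepsilon$ of $P$. This proves the claim.

It remains to detect the first case of (11). The second is detected by the mirror-image test, and we run both. If $\theta=1$, the first case is impossible and nothing is tested. So assume (10).

**Step 4: one aggregated graph.** Let $S=\{t:\ell_t(\theta)<0\}$ and $\beta=-v(S)\le1$. Equation (10) says that $\beta\theta-m(S)=\delta(1+\theta/\sigma)$. Hence
$$\beta\ge\max(\delta,\delta/\sigma),\qquad0\le m(S)\le\beta.$$
Call an affine function $\lambda(\xi)=\lambda_0+\lambda_1\xi$ *admissible* if
$$|\lambda_0-m(S)|\le\delta/2,\qquad|\lambda_1+\beta|\le\delta/(2\sigma).$$
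Every admissible function satisfies
$$\lambda(\theta)\le-\delta/2,\qquad-\tfrac32\beta\le\lambda_1\le-\tfrac12\beta,\qquad|\lambda_0|+|\lambda_1|\le3\beta.\tag{12}$$

Under the null hypothesis, the $\pi_i$ are collinear. The $\xi_i$ are not all equal, since $\sigma_0>0$. So $\pi_i(S)=\lambda^*(\xi_i)$ for some affine $\lambda^*$. We check that $\lambda^*$ is admissible.

Choose $b$ so that $f=\mathbf 1_S+\beta h-b\mathbf 1$ satisfies $m'f=0$. Then $f\in V^\perp$ and $\|f\|_\infty\le C$. The number $\pi_if$ is an affine function of $\xi_i$ with slope $\lambda_1^*+\beta$. So (5) gives $|\lambda_1^*+\beta|\,\sigma_0\le C\eta$, which implies the slope condition. Averaging over the rows gives $\overline m(S)=\lambda_0^*+\lambda_1^*\sum a_i\xi_i$. Hence $|\lambda_0^*-m(S)|\le3\eta$, which implies the other condition.

Since $\pi_i(S)\ge0$, it follows from (12) that under the null
$$\xi_i\le\theta_0:=\theta-\frac{\delta}{3\beta}\quad\text{for every }i.\tag{13}$$
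Under the alternative being considered, the overshoots $u_i=(\xi_i-\theta)_+$ instead satisfy $\sum s_iu_i\ge\delta N$.

**Step 5: the case $\beta\le p^{-1/2}$.** Put $\widehat\xi_i=X_ih/n_i$ for the non-empty rows. Reject if $\sum n_i(\widehat\xi_i-\theta_0)_+^2>100p$.

By Markov's inequality, $\sum n_i(\widehat\xi_i-\xi_i)^2\le100p$ with probability at least $0.99$. On this event the null passes, by (13).

Under the alternative, $\sum n_i(\xi_i-\theta_0)_+^2$ has mean at least $\delta^2N/(3\beta)$. This is a large multiple of $p$, because $N\ge C\sqrt p/\varepsilon^2$. Its variance is at most four times its mean, so it exceeds $400p$ with probability at least $0.99$. The triangle inequality in $\ell_2$ then gives rejection.

**Step 6: the case $\beta>p^{-1/2}$.** For admissible $\lambda$, put $f_\lambda=\mathbf 1_S-\lambda_0\mathbf 1-\lambda_1h$, so that $\pi_if_\lambda=\pi_i(S)-\lambda(\xi_i)$. By (12),
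$$\|f_\lambda\|_\infty\le4,\qquad\pi_if_\lambda^2\le2\pi_i(S)+18\beta^2\le2|\pi_if_\lambda|+24\beta.$$
Thus $Q(f_\lambda)\le C(G(f_\lambda)+\kappa\beta^2)$. Apply Lemma A.2(a) on $\operatorname{span}(\mathbf 1_S,\mathbf 1,h)$. Simultaneously for all admissible $\lambda$,
$$|\widehat G(f_\lambda)-G(f_\lambda)|\le\tfrac12G(f_\lambda)+\Delta,\qquad\Delta=C'(\beta\sqrt\kappa+1),$$
where $C'$ is an absolute constant.

We use two rejection rules:

1. Reject if $\widehat G(f_\lambda)>\Delta$ for every admissible $\lambda$.
2. If $p$ is large enough for Theorem 4.3, also reject if $Z'((h-\theta\mathbf 1)/2)>E'$.

The null passes the first rule because $G(f_{\lambda^*})=0$. It passes the second by (13).

Under the alternative, the first rule rejects as soon as $G(f_\lambda)>4\Delta$ for all admissible $\lambda$. Whenever $u_i>0$, the bound $\pi_i(S)\ge0$ and (12) give
$$\pi_if_\lambda\ge(\delta+\beta u_i)/2.$$
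Recall also that $w_i\ge\min(s_i,s_i^2)/3$. There are two possibilities.

*Frequent rows carry the overshoot.* Suppose $\sum_{s_i>1}s_iu_i\ge\delta N/2$. Since $(\pi_if_\lambda)^2\ge\delta\beta u_i$, we get $G(f_\lambda)\ge\beta\delta^2N/6$. This exceeds $4\Delta$, because $N\ge C\sqrt p/\varepsilon^2$ and $\beta\sqrt p>1$.

*Rare rows carry the overshoot.* Otherwise $\sum_{s_i\le1}s_iu_i\ge\delta N/2$, and Cauchy–Schwarz gives
$$G(f_\lambda)\ge\frac{\beta^2\delta^2N^2}{48p}\ge\frac{\beta\delta^3N^2}{48p}.\tag{14}$$
We distinguish the three terms in $D_2$.

- If $N\ge Cp^{2/3}/\varepsilon^2$, the right side of (14) is a large multiple of $\beta\sqrt N$. Since $\beta\sqrt N\ge\max(\beta\sqrt\kappa,1)$, the first rule rejects.
- If $N\ge Cp^{3/4}/\varepsilon^{3/2}$, it is a large multiple of $\beta\sqrt p\ge\max(\beta\sqrt\kappa,1)$. Again the first rule rejects.
- If $N\ge Cp/(\varepsilon L)$ and $p$ is large, Theorem 4.3 gives $Z'\ge\delta N/12-E'>E'$. The second rule rejects.

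For bounded $p$ we have $I(\varepsilon)\ge cp^{2/3}/\varepsilon^2$, so the first item applies. This covers all cases. ∎

## Appendix D. Proof of Theorem 4.5

Fix an $r$-dimensional space $V$ of row vectors.

**Lemma D.1.** *For every $H\in\mathbb R_+^{r\times T}$ there is a set $\mathcal F(H)\subset[-1,1]^T$ of at most $2^{5r}$ vectors, each satisfying $Hf\le0$, such that*
$$\operatorname{dist}(v,\operatorname{cone}H)\le2r\max_{f\in\mathcal F(H)}vf\qquad\text{for all }v\in V.$$

*Proof.* Let $U$ be the span of $V$ and the rows $H_k$. It has dimension at most $2r$. Let $(u_j)$ be an Auerbach basis of $U$. The functionals $\phi$ on $U$ with $|\phi(u_j)|\le1/(2r)$ and $\phi(H_k)\le0$ form a polytope defined by at most $5r$ inequalities. It has at most $2^{5r}$ vertices, each of norm at most one. Extend these vertices by Hahn–Banach to obtain $\mathcal F(H)$.

By duality, $\operatorname{dist}(v,\operatorname{cone}H)=\phi(v)$ for some $\phi$ of norm at most one that is non-positive on the cone. The functional $\phi/(2r)$ belongs to the polytope, which proves the bound. ∎

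**Lemma D.2.** *Let $\delta,\gamma\in(0,1)$. There is a list $\mathcal L\subset\mathbb R_+^{r\times T}$, depending only on $V,\delta,\gamma$, with*
$$\log|\mathcal L|\le C\big(\log(2/\delta)+\gamma^{-2}\log T\big)$$
*and the following property. If $\operatorname{rank}_+P\le r$ and $\sum_i\operatorname{dist}(P_i,V)\le\delta$, then some $H'\in\mathcal L$ satisfies $\|(Pf)_+\|_1\le\gamma\delta$ for every $f\in\mathcal F(H')$.*

*Proof.* Write $P=WH$, where $W\ge0$ and the rows of $H$ are probability vectors. Then $\|W\|_1=1$.

*A coarse description.* Consider the norm $\nu(x)=\|Wx\|_1+\delta\|x\|_1$ on $\mathbb R^r$. Its Auerbach functionals form an $r\times r$ matrix with entries in $[-2,2]$. Rounding these entries to multiples of $\delta/r$ gives an invertible matrix $A$ with
$$\nu(x)/2\le\|Ax\|_1\le2r\,\nu(x).\tag{15}$$

Auerbach's lemma and Hahn–Banach also give a projection $\Pi$ onto $V$ of norm at most $r$. Thus $\|P-P\Pi\|_1\le(r+1)\delta$ and $\|H-H\Pi\|_1\le r(r+1)$. Round each row of $H\Pi$ to a fixed $\delta$-net of the ball of radius $r$ in $V$, and call the result $H_0$. Summing (15) over the columns of $H-H_0$ gives
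$$\|A(H-H_0)\|_1\le\rho:=C\delta.$$
As $P$ varies, there are at most $(2/\delta)^C$ possible pairs $(A,H_0)$.

*Refinement.* For each such pair we construct a tree. For a probability vector $z=(z^+,z^-)$ on $2rT$ points, with $z^\pm\in\mathbb R_+^{r\times T}$, put
$$H(z)=H_0+\rho A^{-1}(z^+-z^-).$$
The nodes are non-empty compact convex sets of such vectors. The root is $\{z:H(z)\ge0\}$.

At a node $\mathcal K$, let $z$ maximize the entropy over $\mathcal K$, and add $H'=H(z)$ to $\mathcal L$. Put $\gamma'=\gamma\delta/(2r\rho)$, which is of order $\gamma$. The children of $\mathcal K$ are the non-empty sets among
$$\big\{z'\in\mathcal K:\ \pm\big(A(H(z')-H')f\big)_k\ge\rho\gamma'\big\},\qquad k\le r,\ f\in\mathcal F(H').$$
Every $z'$ in a child has $\|z'-z\|_1\ge\gamma'$. Entropy is $1$-strongly concave in $\ell_1$, by Pinsker's inequality. So the maximum entropy falls by at least $(\gamma')^2/2$ at each level. The depth is therefore at most $2\log(2rT)/(\gamma')^2$. The branching is at most $2r\,2^{5r}$, and the bound on $|\mathcal L|$ follows.

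*A good candidate.* In the tree belonging to $P$, the root contains a vector $z^*$ with $H(z^*)=H$. Descend through nodes containing $z^*$ until no child contains it. At that node, (15) gives
$$\|W(H-H')f\|_1\le2r\rho\gamma'=\gamma\delta\qquad\text{for all }f\in\mathcal F(H').$$
Since $WH'f\le0$, we have $Pf\le W(H-H')f$, and the claim follows. ∎

*Proof of Theorem 4.5.* If $p$ is bounded in terms of $r$, then $\varepsilon$ is bounded below. The empirical table of $C$ records then estimates $d_r(P)$ well enough. So assume that $p$ is large.

Put $\delta=\varepsilon/(8r\,2^{5r})$, $\gamma=1/(8B)$ and $N=C(I(\varepsilon)+D_r(\varepsilon))$. Apply Theorem 4.2 with $\eta=\delta/(2r+1)$, and stop if it rejects. Otherwise we may assume $\sum_i\operatorname{dist}(P_i,V)\le\delta$.

Form $\mathcal L$ and $\mathcal F=\bigcup_{H'\in\mathcal L}\mathcal F(H')$. We have
$$\log|\mathcal F|\le C(p^{1/3}+p^{1/10}L)\le p^{2/5}/2.$$
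So Theorem 4.3 applies with fresh samples, and our choice of $N$ gives $E<N\delta/6$. Accept if some $H'\in\mathcal L$ has $Z(f)\le N\delta/2$ for all $f\in\mathcal F(H')$.

Under the null, the candidate of Lemma D.2 has $Z(f)\le N\delta/4+E$ for all $f\in\mathcal F(H')$, so we accept.

If $d_r(P)\ge\varepsilon$, apply Lemma D.1 to the points of $V$ nearest to the rows. For every $H'\in\mathcal L$,
$$\varepsilon\le\sum_i\operatorname{dist}(P_i,\operatorname{cone}H')\le\delta+2r\sum_{f\in\mathcal F(H')}\big(\|(Pf)_+\|_1+\delta\big).$$
Hence some $f\in\mathcal F(H')$ has $\|(Pf)_+\|_1\ge2\delta$. For this $f$ we have $Z(f)\ge2N\delta/3-E>N\delta/2$, so we reject. ∎

## Appendix E. Proof of Theorem 4.6

Adding zero rows or columns leaves $d_r$ unchanged. Deleting, merging or scaling down rows cannot increase it.

### E.1 Reductions

Let $P^\oplus=\frac12\operatorname{diag}(P,1)$. Then $\operatorname{rank}_+P^\oplus\le\operatorname{rank}_+P+1$, and we claim that
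$$d_{r+1}(P^\oplus)\ge d_r(P)/(2r+2).\tag{16}$$

Suppose that a sum of $r+1$ non-negative rank-one terms approximates $\operatorname{diag}(P,1)$ with error $\delta$. If $\delta\ge1/(r+1)$, then $d_r(P)\le1\le(r+1)\delta$. Otherwise some term has corner entry at least $1/(2r+2)$. Its two off-diagonal blocks have total mass at most $\delta$. Since it has rank one, its mass in the block of $P$ is at most $(2r+2)\delta^2/4\le\delta$. Removing it gives $d_r(P)\le2\delta$. This proves (16).

Records from $P^\oplus$ can be simulated from records from $P$. So (16) and the theorem of Diakonikolas and Kane give $N_r\ge cI$. For bounded $p$ we have $D_r\le CI$. It therefore remains to prove, for large $p$, that
$$N_2(p,3,\varepsilon)\ge cD_2(\varepsilon),\qquad N_3(p,4,\varepsilon)\ge cD_3(\varepsilon).$$

In each case we construct random non-negative matrices $\Lambda^0,\Lambda^1$ of total mass at least $S$, where $S$ is large, with three properties:

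1. $\operatorname{rank}_+\Lambda^0\le r$ always.
2. $d_r(\Lambda^1)\ge\varepsilon\|\Lambda^1\|_1$ with probability at least $0.9$.
3. The two mixture laws of the Poisson tables with these means are within $0.1$ in total variation.

These imply $N_r>S/2$. Indeed, such a Poisson table supplies $S/2$ independent records from its normalized mean, except with probability $0.01$. A valid test on these records would have total error at most $2/3+0.12<0.9$, contradicting the third property.

### E.2 Two priors

**Lemma E.1.** *For large $p$ there are random variables $U_0\ge1$ and $U_1\ge0$ with*
$$\mathbf EU_1=\mathbf EU_0,\qquad\mathbf EU_0^4\le C,\qquad\mathbf P(U_1=0)\ge c,$$
*and with the following property, for an absolute constant $c_0>0$. If $b\ge0$ and $0<a\le c_0(1/L+\sqrt b/L^{3/2})$, then the mixtures $\mathrm{Poi}(b+aU_0)$ and $\mathrm{Poi}(b+aU_1)$ are within $p^{-2}$ in total variation.*

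*Proof.* Let $m=\lceil4L\rceil$ and $n=6m$. For $0\le j\le n$, put $\phi_j=j\pi/(2n)$ and
$$x_j=\frac{\sin^2\phi_j}{\sin^2\phi_1},\qquad g_j=\Big(\frac{\sin m\phi_j}{m\sin\phi_j}\Big)^{10},$$
with $g_0=1$. For $j\ge1$ we have $1\le x_j\le j^2$ and $g_j\le(6/j)^{10}$.

For $0\le k\le m$, the product $g_jx_j^k$ is a polynomial of degree less than $n$ in $\cos(j\pi/n)$. Now halve $g_0$ and $g_n$. Discrete orthogonality of cosines gives
$$\sum_{j=0}^n(-1)^jg_jx_j^k=0\qquad(0\le k\le m).$$
In particular, the even and the odd weights have the same total, which lies in $[1/2,C]$.

Let $U_0$ equal $x_j$ with probability proportional to $g_j$ for odd $j$. Define $U_1$ likewise for even $j$. Their first $m$ moments agree, and the bounds on $x_j$ and $g_j$ give the stated properties.

Both $aU_0$ and $aU_1$ lie in $[0,M]$, where $M=36m^2a$. For small $c_0$ we have $M\le\max(m,\sqrt{bm})/10$, and hence $M^2/(b+M)\le m/10$. Apply Cauchy–Schwarz and (2) with $\lambda=b+M$. The squared $\ell_1$ distance between the mixtures is at most
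$$4\sum_{k>m}\frac{(m/10)^k}{k!}\le2\cdot3^{-m}\le2p^{-4}.\qquad∎$$

### E.3 Two motifs

Let $0<\omega\le1$. With a small constant $c_1$, put
$$S=c_1D_2(\omega),\qquad a=\omega S/p\le c_0/L,\qquad q=\min(1/2,S/p).$$
Both matrices contain the rows $S(1,1,0)$ and $S(0,1,\omega)$. The other $p-2$ rows are independent. Each equals $(a,a+1,\omega)$ with probability $q$. Otherwise it is drawn as follows, with $u=a(U_0-1)$:

- in $\Lambda^0$, it is $(a,a+u,\omega u)$;
- in $\Lambda^1$, it is $(a,aU_1,0)$ or $(a,a+u,2\omega u)$, with equal probabilities.

Every row of $\Lambda^0$ is a non-negative combination of $(1,1,0)$ and $(0,1,\omega)$.

*Separation.* With probability at least $0.9$, we have $\|\Lambda^1\|_1\le CS$, and at least $cp$ rows of $\Lambda^1$ equal $(a,0,0)$. Merge those rows and keep the two fixed rows. For an absolute constant $c_2\in(0,1]$, this gives
$$d_2(\Lambda^1)\ge S\cdot d_2\begin{pmatrix}c_2\omega&0&0\\1&1&0\\0&1&\omega\end{pmatrix}.$$
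Let $R\ge0$ be a singular matrix at distance $\delta\le c_2\omega/2$ from this $3\times3$ matrix. Dropping two non-negative terms from $\det R=0$ gives
$$R_{11}R_{22}R_{33}\le R_{11}R_{23}R_{32}+R_{12}R_{21}R_{33}+R_{13}R_{22}R_{31}.$$
The left side is at least $c_2\omega^2/8$, and the right side is at most $9\omega\delta$. Hence $\delta\ge c_2\omega/72$. It follows that $d_2(\Lambda^1)\ge c\omega\|\Lambda^1\|_1$, and we take $\omega=C\varepsilon$.

*Indistinguishability.* By Lemma E.1, replacing $(a,aU_1,0)$ by $(a,a+u,0)$ changes the law of the table by at most $1/p$ in total variation. The first column has the same law under both hypotheses and is independent of the rest.

We now bound the squared Hellinger distance for one row. By joint convexity we may fix $u$. Put
$$\nu=\tfrac12\delta_0+\tfrac12\delta_{2\omega u}-\delta_{\omega u},$$
where $\delta_x$ denotes a point mass. The two laws of the last two counts differ by
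$$(1-q)\,\mathrm{Poi}(a+u)\otimes\int\mathrm{Poi}(x)\,d\nu(x),$$
and both dominate $q\,\mathrm{Poi}(a+1)\otimes\mathrm{Poi}(\omega)$.

Suppose $u\ge1$. Since $\|\partial_x^2\mathrm{Poi}(x)\|_1\le4$, the $\ell_1$ distance is at most $2\omega^2u^2\le2\omega^2u^4$.

Suppose $u\le1$. Then $\int(x-\omega)^kd\nu$ vanishes for $k\le1$, and its absolute value is at most $k^2u^2\omega^k$ for $k\ge2$. Applying (2) to both factors bounds the chi-squared divergence by
$$\frac{e}{q}\sum_{k\ge2}\frac{k^4u^4\omega^k}{k!}\le\frac{C\omega^2u^4}{q}.$$

In either case, the squared Hellinger distance is at most $C\omega^2u^4/q$. Since $\mathbf Eu^4\le Ca^4$, the sum over rows is at most
$$\frac{Cp\,\omega^2a^4}{q}\le C\Big(\frac{\omega^6S^4}{p^3}+\frac{\omega^6S^3}{p^2}\Big)\le C(c_1^4+c_1^3).$$
For small $c_1$ and large $p$, the total variation distance is below $0.1$. This proves $N_2(p,3,\varepsilon)\ge cD_2(\varepsilon)$.

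### E.4 Three motifs

Let
$$v_1=\tfrac12(1,0,1,0),\quad v_2=\tfrac12(1,0,0,1),\quad v_3=\tfrac12(0,1,0,1),\quad v_4=\tfrac12(0,1,1,0).$$
These rows form the standard example of rank three and non-negative rank four (Cohen and Rothblum, 1993). For $0<\omega\le1$, put
$$b=\frac1{\omega^2L^3},\qquad a=c_0\Big(\frac1L+\frac{\sqrt b}{L^{3/2}}\Big),\qquad S=D_3(\omega),$$
so that $pa=c_0\omega S$.

For $j=0,1$, the matrix $\Lambda^j$ has the rows $Sv_2,Sv_3,Sv_4$, together with $p-3$ independent copies of
$$(b+a)v_1+(b+aU_j)v_3.$$
Since $v_1+v_3=v_2+v_4$ and $U_0\ge1$, we have $\operatorname{rank}_+\Lambda^0\le3$. By Lemma E.1, the two laws of the table are within $1/p$ in total variation.

Let $f=(1,-1,1,-1)^\top$, so that $v_1f=1$, $v_3f=-1$ and $v_2f=v_4f=0$. With probability at least $0.9$,
$$\|\Lambda^1\|_1\le CS,\qquad\|(\Lambda^1f)_+\|_1\ge c\omega S.$$
On this event, suppose that $\|\Lambda^1-WH\|_1=\delta S$, where $W\ge0$ and the three rows of $H$ are probability vectors. We show that $\delta\ge c\omega$. We may assume that $\delta$ is below a small absolute constant.

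Let $F$ have rows $v_2,v_3,v_4$. Then $\|F-AH\|_1\le\delta$ for some non-negative $3\times3$ matrix $A$. Since $F$ has rank three, $AH$ has third singular value at least $c$, and its row space is that of $H$. So every row $h$ of $H$ is a bounded combination of the rows of $AH$. Because $F(1,1,-1,-1)^\top=0$, this gives
$$h_1+h_2=\tfrac12+O(\delta),\qquad h_3+h_4=\tfrac12+O(\delta).$$

Fix $j\in\{2,3,4\}$. The corresponding row of $A$ sums to at least $1-\delta$. By averaging, some row of $H$ has mass at most $2\delta$ on the two zero coordinates of $v_j$. By the last display, this row is within $C\delta$ of $v_j$.

The three rows so obtained are distinct, so they are all the rows of $H$. Thus $Hf\le C\delta$ entrywise, and
$$c\omega S\le\|(\Lambda^1f)_+\|_1\le\delta S+C\delta\|W\|_1\le C\delta S.$$
Hence $d_3(\Lambda^1)\ge c\omega\|\Lambda^1\|_1$. Taking $\omega=C\varepsilon$ proves $N_3(p,4,\varepsilon)\ge cD_3(\varepsilon)$. Inequality (16) and padding with zeros extend the bound to all $3\le r<T\le p$. ∎

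## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *NeurIPS*.

Aliakbarpour, M., Kumar, R. and Rubinfeld, R. (2019). Testing mixtures of discrete distributions. *COLT*. arXiv:1907.03190.

Bădescu, C. and O'Donnell, R. (2019). Lower bounds for testing complete positivity and quantum separability. arXiv:1905.01542.

Batu, T., Fischer, E., Fortnow, L., Kumar, R., Rubinfeld, R. and White, P. (2001). Testing random variables for independence and identity. *FOCS*.

Cai, Y., Gu, H. and Kenney, T. (2022). Rank selection for non-negative matrix factorization. arXiv:2211.00857.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Cheng, Y., Kane, D. M. and Zheng, Z. (2023). New lower bounds for testing monotonicity and log concavity of distributions. arXiv:2308.00089.

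Cohen, J. E. and Rothblum, U. G. (1993). Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra and its Applications*, 190.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*. arXiv:1601.05557.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Huang, Q., Kakade, S. M., Kong, W. and Valiant, G. (2018). Recovering structured probability matrices. *ITCS*.

Jain, A. and Orlitsky, A. (2020). Linear-sample learning of low-rank distributions. *NeurIPS*. arXiv:2010.00064.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64.

Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society B*, 76.

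Lee, N., Priebe, C., Park, Y., Wang, I-J. and Rosen, M. (2014). Techniques for clustering interaction data as a collection of graphs. arXiv:1406.6319.

Liu, X. and Oh, S. (2019). Minimax rates of estimating approximate differential privacy. arXiv:1905.10335.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.
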